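\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\oF}{\overline{F}}

\newtheorem{thm}{Theorem}
\newtheorem{rema}{Remark}

\begin{document}

\title{Heavy tails of transformed\\ Ornstein-Uhlenbeck processes: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short self-contained proof of the theorem of Borovkov and Decrouez on
the regularly varying tails of a transformed Ornstein-Uhlenbeck process, under
the original assumptions. One application of Cauchy's mean value theorem
handles both the stationary and the transition distributions. For the
increments, we use a two-sided inequality that involves only the stationary
tail and holds for every increasing transformation. It removes the need for any
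asymptotic analysis of conditional or joint distributions.
\end{abstract}

\section{Introduction}

Financial time series often combine mean reversion with power decay of the
distribution tails. A convenient way to obtain both features in one model is to
set $Y_t=h(X_t)$, where $h$ is increasing and $\{X_t\}$ is an
Ornstein-Uhlenbeck (OU) process:
\begin{equation}
 \label{ou}
dX_t=-\alpha X_t\,dt+\tau\,dW_t,\qquad t\ge0,
\end{equation}
with $\alpha,\tau>0$ and a standard Wiener process $\{W_t\}$. The dependence
structure is then governed by $\alpha$, and the marginal law can be adjusted
through~$h$.

Models of this kind were studied by Jensen and Pedersen~\cite{JePe}. Borovkov
and Decrouez~\cite[Theorem~1]{BoDe} showed that, when $h(x)$ grows roughly
like $e^{bx^2}$, the stationary and transition distributions have regularly
varying tails. They also showed that, when one end of $h$ dominates the other,
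the tail of an increment $Y_t-Y_s$ is equivalent to the heavier of the two
stationary tails. For Tukey's $g$-and-$h$ transformations, regular variation of
the marginal tail had been established earlier, see~\cite{DeEmLa}.

Most of the proof in~\cite{BoDe} is devoted to the increments. That part of the
theorem is an instance of the ``single large jump'' principle, which has an
extensive literature. We refer to~\cite[Section~VIII.8]{Fe} for independent
summands, to~\cite[Lemma~2.1]{DaRe} and~\cite{ChYu} for asymptotically
independent ones, and to~\cite{AlAsKo} for differences of dependent random
variables. Asymptotic independence of the components of a non-degenerate
Gaussian pair goes back to Sibuya~\cite{Si}.

The aim of this note is to prove the whole theorem by an argument that is
simpler than the original one and does not call on this general theory. Apart
from the basic properties of the OU process, we use only elementary calculus.
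The main point is that $-X_s$ and a suitable multiple of $X_s+X_t$ both have
exactly the law of $X_t$. Because of this, every error term in the problem can
be written as a value of the stationary tail itself.

Section~\ref{Sec2} states the theorem and the inequality for the increments.
In Section~\ref{Sec3} we compare the argument with the earlier ones and
identify the ideas it borrows. The proofs are in Section~\ref{Sec4}.

\section{The model and its tail properties}
\label{Sec2}

Throughout, $\{X_t\}$ is the stationary solution of~\eqref{ou}. It is a centred
Gaussian Markov process with variance $\sigma^2=\tau^2/(2\alpha)$ and
correlation function $e^{-\alpha|t-s|}$. For $s<t$, the law of $X_t$ given
$X_s=x$ is
\begin{equation}
 \label{trans}
N\bigl(xe^{-\alpha(t-s)},\,\sigma^2_{t-s}\bigr),\qquad
\sigma_u^2:=\sigma^2(1-e^{-2\alpha u}).
\end{equation}
We fix a continuous strictly increasing $h:\R\to\R$, put $Y_t:=h(X_t)$, and
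write $F$ for the distribution function of $Y_t$ and $\oF:=1-F$ for its tail.

A tail $T$ is regularly varying of index $-\beta$ if
$T(\lambda y)/T(y)\to\lambda^{-\beta}$ as $y\to\infty$ for each $\lambda>1$
(and hence for each $\lambda>0$). This is the same as saying that
$T(y)=y^{-\beta}L(y)$ with $L$ slowly varying. The sign $\sim$ means that the
ratio of the two sides tends to one. The conditions of~\cite{BoDe}, one for
each choice of sign, are as follows.

\medskip
{\bf [A$_\pm$]}~{\em There are a constant $b_\pm>0$ and a differentiable
function $f_\pm$ such that, as $x\to\pm\infty$,}
\[
h(x)=\pm\exp\{b_\pm x^2+f_\pm(x)+o(1)\},\qquad f'_\pm(x)=o(x).
\]
For $u>0$, set
\[
\beta_\pm:=\frac1{2b_\pm\sigma^2}=\frac{\alpha}{b_\pm\tau^2},\qquad
\beta_{\pm,u}:=\frac1{2b_\pm\sigma_u^2}
 =\frac{\beta_\pm}{1-e^{-2\alpha u}}>\beta_\pm .
\]

\begin{thm}[Borovkov and Decrouez]
 \label{main}
Let $0\le s<t$ and $y_s\in h(\R)$. As $y\to\infty$, one has the following.

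\smallskip
{\rm (i)}~If\/ {\bf [A$_+$]} holds, then $\oF(y)$ is regularly varying of index
$-\beta_+$.

\smallskip
{\rm (ii)}~If\/ {\bf [A$_-$]} holds, then $F(-y)$ is regularly varying of index
$-\beta_-$.

\smallskip
{\rm (iii)}~For either sign, if\/ {\bf [A$_\pm$]} holds, then
$\Pb(\pm Y_t>y\mid Y_s=y_s)$ is regularly varying of index $-\beta_{\pm,t-s}$.

\smallskip
{\rm (iv)}~If\/ {\bf [A$_+$]} holds and $h(-x)=o(h(x))$ as $x\to\infty$, then
\[
\Pb(Y_t-Y_s>y)\sim\oF(y).
\]
If\/ {\bf [A$_-$]} holds and $h(x)=o(h(-x))$ as $x\to\infty$, then
\[
\Pb(Y_t-Y_s>y)\sim F(-y).
\]
\end{thm}

We will obtain part~(iv) from part~(i) and the next inequality, which needs no
growth condition on~$h$.

\begin{thm}
 \label{bounds}
Let $s\ne t$ and $\kappa:=\sqrt{(1+e^{-\alpha|t-s|})/2}\in(0,1)$. Then, for
all $x\in\R$ and $y\ge0$,
\begin{equation}
 \label{key}
\oF\bigl(y+h(\kappa x)\bigr)-\oF\bigl(h(x)\bigr)
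 \le\Pb(Y_t-Y_s>y)
 \le\oF\bigl(y+h(-x)\bigr)+\oF\bigl(h(x)\bigr).
\end{equation}
\end{thm}

Both theorems are proved in Section~\ref{Sec4}.

\begin{rema}{\rm
The Markov structure is used only in part~(iii). The other assertions hold,
with the same proofs, for any centred stationary Gaussian process of variance
$\sigma^2>0$, with $\beta_\pm=1/(2b_\pm\sigma^2)$. For the increments one needs
the correlation $\rho$ of $X_s$ and $X_t$ to lie in $(-1,1)$, and one takes
$\kappa=\sqrt{(1+\rho)/2}$.
}\end{rema}

\section{Further comments on the argument}
\label{Sec3}

The only earlier proof of the complete Theorem~\ref{main} known to us is the
one in~\cite{BoDe}. Our comments refer to the arXiv version of that paper.

\subsection{Stationary and transition distributions}

In~\cite{BoDe}, a power of $y$ is factored out of the normal tail. The
remaining factor is shown to be slowly varying by means of the auxiliary
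estimate $h^{-1}(\lambda y)-h^{-1}(y)=O(1/h^{-1}(y))$. For part~(iii),
condition {\bf [A$_+$]} is then checked for a shifted transformation.

We instead compare the increments of the logarithm of the normal tail with
those of $b_+x^2+f_+(x)$. The length of the interval does not enter this
comparison and the mean of the normal law does not affect it, so neither
auxiliary step is needed. Reading off the index from a hazard rate is the
classical idea behind von Mises' criterion~\cite[Section~1.4]{Re}. Cauchy's
mean value theorem lets us use this idea even though $Y_t$ need not have a
density.

\subsection{Increments}

In~\cite{BoDe}, the probability $\Pb(Y_t-Y_s>y)$ is split into three integrals
by a cut-off $\ep(y)\to0$, which must satisfy three separate constraints. The
first integral requires a case distinction and a monotone envelope for
$|h(-x)|/h(x)$. The second uses the uniform convergence theorem for slowly
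varying functions. The third rests on a limit for the conditional law of $Y_s$
given $Y_t=z$, which has to be uniform in~$z$. Here all of this is replaced by
one substitution in~\eqref{key}.

One could also approach part~(iv) through the general theory. That would take
three limit arguments: showing that $F(-y)=o(\oF(y))$, proving asymptotic
independence as in~\cite{Si}, and proving a single large jump lemma as
in~\cite{DaRe,ChYu}. Our proof borrows two devices from that line of work. The
first is to compare with the levels $(1\pm\ep)y$ for a fixed $\ep$, as
in~\cite[Section~VIII.8]{Fe}. The second is to control two large Gaussian
variables through their sum, as in~\cite[Example~3.6]{MiRe}, for instance.
What we add is the choice of the two exceptional events
\[
\{X_s<-x\}\qquad\mbox{and}\qquad\{X_s+X_t>2\kappa x\},
\]
whose probabilities are both {\em equal\/} to $\oF(h(x))$. The first two limit
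arguments are then unnecessary, and the third reduces to the definition of
regular variation.

\section{Proofs}
\label{Sec4}

\begin{proof}[Proof of Theorem~\ref{main}]
First assume {\bf [A$_+$]} and put $H(x):=b_+x^2+f_+(x)$. As $x\to\infty$,
\begin{equation}
 \label{H}
\ln h(x)=H(x)+o(1),\qquad H'(x)\sim2b_+x .
\end{equation}
By l'H\^opital's rule, $\ln h(x)\sim b_+x^2$. In particular, $h^{-1}(y)$ is
defined for all large $y$ and tends to infinity with~$y$.

\smallskip
(i), (iii)~Let $\xi$ have any normal law $N(m,v^2)$, $v>0$, and put
$Q(x):=-\ln\Pb(\xi>x)$. The derivative $Q'$ is the density of $\xi$ divided by
its tail. Hence Mills' relation $1-\Phi(z)\sim\Phi'(z)/z$ for the standard
normal distribution function $\Phi$ gives $Q'(x)\sim x/v^2$.

Fix $\lambda>1$ and, for large $y$, set $x_1:=h^{-1}(y)$ and
$x_2:=h^{-1}(\lambda y)$. By~\eqref{H}, we have $H'>0$ on $[x_1,x_2]$ and
$H(x_2)-H(x_1)\to\ln\lambda$. Cauchy's mean value theorem provides a point
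$z\in(x_1,x_2)$ such that
\[
\ln\frac{\Pb(h(\xi)>y)}{\Pb(h(\xi)>\lambda y)}
 =Q(x_2)-Q(x_1)
 =\frac{Q'(z)}{H'(z)}\bigl(H(x_2)-H(x_1)\bigr)
 \longrightarrow\frac{\ln\lambda}{2b_+v^2}
\]
as $y\to\infty$. So the right tail of $h(\xi)$ is regularly varying of index
$-1/(2b_+v^2)$. The law $N(0,\sigma^2)$ gives~(i), and the law~\eqref{trans}
with $x=h^{-1}(y_s)$ gives~(iii) with the plus sign.

\smallskip
(iv)~Assume in addition that $h(-x)=o(h(x))$, and take any $s\ne t$. Since
$\ln h(x)\sim b_+x^2$ and $0<\kappa<1$, we also have $h(\kappa x)=o(h(x))$.
Fix $\ep\in(0,1)$ and choose $x:=h^{-1}(y/\ep)$. Then $h(-x)$ and
$h(\kappa x)$ are both $o(y)$, so for all large $y$ inequality~\eqref{key}
yields
\[
\oF((1+\ep)y)-\oF(y/\ep)\le\Pb(Y_t-Y_s>y)\le\oF((1-\ep)y)+\oF(y/\ep).
\]
Divide by $\oF(y)$ and let $y\to\infty$. By~(i), the two bounds converge to
\[
(1+\ep)^{-\beta_+}-\ep^{\beta_+}\qquad\mbox{and}\qquad
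(1-\ep)^{-\beta_+}+\ep^{\beta_+}.
\]
Both tend to one as $\ep\downarrow0$. This proves the first half of~(iv), for
$s$ and $t$ in either order.

\smallskip
Now assume {\bf [A$_-$]} instead. The continuous strictly increasing function
$\tilde h(x):=-h(-x)$ satisfies {\bf [A$_+$]} with $b_-$ and $f_-(-x)$ in place
of $b_+$ and $f_+(x)$, and the relation $h(x)=o(h(-x))$ becomes
$\tilde h(-x)=o(\tilde h(x))$. As $\{-X_t\}$ has the same law as $\{X_t\}$,
everything proved above applies to $\tilde Y_t:=\tilde h(-X_t)=-Y_t$. This
gives~(ii), part~(iii) with the minus sign and, since
$\tilde Y_s-\tilde Y_t=Y_t-Y_s$, the second half of~(iv).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{bounds}]
The midpoint $M:=(X_s+X_t)/2$ is centred normal with variance
$\kappa^2\sigma^2$. Thus $M/\kappa$ and $-X_s$ both have the law of $X_t$, and
\begin{equation}
 \label{exact}
\Pb(M>\kappa x)=\Pb(X_s<-x)=\Pb(X_t>x)=\oF(h(x)).
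\end{equation}

If $Y_t-Y_s>y$ and $X_s\ge-x$, then $Y_t>y+h(-x)$. Together
with~\eqref{exact}, this gives the upper bound.

If $Y_t>y+h(\kappa x)$ and $M\le\kappa x$, then $X_t>\kappa x$ because
$y\ge0$. Hence $X_s=2M-X_t<\kappa x$, so that $Y_s<h(\kappa x)$ and
$Y_t-Y_s>y$. Together with~\eqref{exact}, this gives the lower bound.
\end{proof}

\end{document}
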